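# A MULTIPLIER RULE FOR PROGRAMMES WITH STRONGLY CONVEX GRADIENT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

One of the reasons given by Hanson [1] for carrying non-linear programming into Banach spaces was the prospect of uniting it with the calculus of variations. His duality theory rests on Hurwicz' form [2] of the Kuhn-Tucker theorem, and so on a qualification of the constraints. Consider the basic variational programme of minimising $\int f(x,v,\nabla v)\,dx$, with given boundary values, subject to $\nabla v\in K$. Here the general theory meets two difficulties. The boundary values may force the constraint to be active, and the qualification can then be false. Even when it is true, the multiplier obtained is only a functional on $L^\infty$, whereas the calculus of variations requires a function.

A bounded multiplier was found for the torsion problem by Brézis [3], and for certain other convex problems on convex domains by Alvarez and Flores [4]. Multipliers which are measures or more general functionals were obtained by Chiadò Piat and Percivale [5] and by Pickenhain and Wagner [6], for data which allow the constraint to hold strictly. Necessary conditions for multiple integrals are surveyed by Cellina [7]. The results nearest to the present ones concern integrands which do not contain $\nabla v$. Bianchini [8] and Bianchini and Gloyer [9] treated a monotone function of $v$, for general convex $K$ and without qualification. For a linear objective the multiplier is the transport density of the Monge problem, whose summability with exponents below $n/(n-1)$ was studied by Santambrogio [10].

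In the present paper both difficulties are removed for one unknown function of $n\ge2$ variables, provided that $K$ is a fixed strongly convex body. The domain is any bounded open set, the boundary values are any for which the programme has a bounded feasible function, and $f$ is any function of class $C^2$, convex or not. It is shown that every minimiser satisfies Pontryagin's maximum principle in normal form with an integrable multiplier, and the best exponent of integrability is found (Theorem 2). The duality theorems for convex $f$ follow (Theorem 3). The restrictions cannot be dropped: if $K$ is not strongly convex, or if there are several unknown functions, the rule fails for some domain, integrand and boundary values (Theorem 4).

The passage from an exact penalty to a multiplier is a known device (Clarke [11]), and the estimate by contraction along rays in Lemma 2 adapts an idea used in [10]. The main new step is Theorem 1. It shows that a violation of the constraint can be repaired at a cost proportional to the violation, although the gradient may have to change by its square root.

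## 2. Notation and definitions

Let $\Omega$ be a bounded open set in $R^n$, $n\ge2$. Let $K$ be a convex body, that is, a compact convex set with interior points, in the space of $N\times n$ matrices. Except in Section 6 it is assumed that $N=1$, so that $K\subset R^n$.

Let $\mathscr X$ be the Banach space of Lipschitz functions $\varphi:R^n\to R^N$ which vanish outside $\Omega$, with norm $\|\nabla\varphi\|_\infty$. Let $u_0$ be bounded and locally Lipschitz on $\Omega$, with $\nabla u_0\in K$ almost everywhere. Let $f(x,u,\xi)$ be of class $C^2$ for all values of its arguments. The programme is

$$\text{minimise}\quad I(v)=\int_\Omega f(x,v,\nabla v)\,dx \tag{1}$$

$$\text{subject to}\quad v\in u_0+\mathscr X,\qquad \nabla v\in K\ \text{ a.e.} \tag{2}$$

A function satisfying (2) is called feasible. A feasible $u$ is a *local solution* if $I(u)\le I(v)$ for all feasible $v$ sufficiently near $u$ in the uniform norm. A *multiplier* for $u$ is a field $p\in L^1(\Omega)$ such that

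$$\int_\Omega\{p\cdot\nabla\varphi+f_u(x,u,\nabla u)\cdot\varphi\}\,dx=0\quad\text{for all }\varphi\in\mathscr X, \tag{3}$$

$$p\cdot\nabla u-f(x,u,\nabla u)=\max_{\eta\in K}\{p\cdot\eta-f(x,u,\eta)\}\quad\text{a.e.} \tag{4}$$

It follows from (4) that $p-f_\xi(x,u,\nabla u)$ is zero or an outer normal to $K$ at $\nabla u$.

Let $h(z)=\max_{\eta\in K}\eta\cdot z$. A locally Lipschitz function $w$ has $\nabla w\in K$ almost everywhere if and only if

$$w(x)-w(y)\le h(x-y)\quad\text{whenever the segment }[y,x]\text{ lies in }\Omega. \tag{5}$$

The body $K$ is *strongly convex*, with radius $R$, if

$$|\xi-\eta|^2\le2R\,\nu\cdot(\xi-\eta) \tag{6}$$

for all $\eta\in K$, all $\xi\in\partial K$ and all unit outer normals $\nu$ at $\xi$. Corners are allowed. Inequality (6) says that $K$ lies in the ball of radius $R$ about $\xi-R\nu$. This in turn says that $R|z|-h(z)\ge(R\nu-\xi)\cdot z$ for all $z$, where equality holds at $z=\nu$. Hence (6) is equivalent to the convexity of $R|z|-h(z)$.

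Lebesgue measure is written $|S|$. For bounded measurable $\zeta$ on $\Omega$ the Lorentz norm is

$$\|\zeta\|_{n,1}=\int_0^\infty|\{|\zeta|>r\}|^{1/n}\,dr. \tag{7}$$

Clearly $\|\zeta\|_1\le|\Omega|^{1-1/n}\|\zeta\|_{n,1}$. For $v\in u_0+\mathscr X$ the violation of the constraint is measured by

$$e_v=\operatorname{dist}(\nabla v,K),\qquad E(v)=\|e_v\|_{n,1}.$$

After subtracting a linear function from $v$ it may be assumed that $\rho_0|z|\le h(z)\le\rho_1|z|$ with $\rho_0>0$. The feasible functions are uniformly bounded, so that $f$ may be cut off outside a compact set without affecting (1) to (4). In Sections 3 and 4 it is accordingly assumed that the first and second derivatives of $f$ are bounded by $M$. In those sections $C$ denotes constants depending only on $n,R,\rho_0,\rho_1$ and the diameter of $\Omega$.

## 3. The restoration of feasibility

In the three lemmas which follow, $K$ is strongly convex and also *smooth*, in the sense that $h$ is of class $C^\infty$ away from the origin with Hessian of rank $n-1$. The gauge $\gamma$ of $K$ is then smooth away from the origin, the set $\{h\le1\}$ is strictly convex, and $\nabla\gamma(\nabla h(z))=z/h(z)$.

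Directions $\tau$ will be normalised by $h(\tau)=1$. Put $\xi=\nabla h(\tau)$, $H=\nabla^2h(\tau)$ and $\Gamma=\nabla^2\gamma(\xi)$. Then

$$\tau=\nabla\gamma(\xi),\quad \xi\cdot\tau=1,\quad H\tau=0,\quad\Gamma\xi=0,\quad \Gamma H=\mathrm{Id}-\tau\otimes\xi. \tag{8}$$

Further $1/\rho_1\le|\tau|\le1/\rho_0$, and with $c=1/(R\rho_1)$ strong convexity gives

$$0\le H\le c^{-1}\mathrm{Id},\qquad \tau\cdot(\xi-\eta)\ge\tfrac12c|\xi-\eta|^2\quad(\eta\in K). \tag{9}$$

No upper bound for $\Gamma$ will be used.

A segment in $\Omega$ with direction $\tau$ is *tight* for a feasible $w$ if $w(x+s\tau)=w(x)+s$ along it. If a tight segment with direction $\tau'$ ends where one with direction $\tau$ begins, then (5) gives $h(\tau+\tau')\ge2$, and so $\tau'=\tau$.

LEMMA 1. Let $\psi$ be continuous on $\Omega$, or identically $+\infty$, and suppose that some feasible function is $\le\psi$. Then there is a greatest such function $w$. Each point $x$ of $V=\{w<\psi\}$ is the end of a tight segment $(y,x]\subset V$ with $y\in\partial V$.

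PROOF. For feasible $v$ the functions $v-u_0$ have a common Lipschitz constant, and (5) is preserved under suprema. Hence $w$ exists.

Let $B\subset V$ be a small closed ball about $x$. Replace $w$ in $B$ by

$$\tilde w(x')=\min_{y\in\partial B}\{w(y)+h(x'-y)\}.$$

By (5), $\tilde w\ge w$ in $B$, with equality on $\partial B$. The new function is feasible, and is $\le\psi$ if $B$ is small enough. Therefore $\tilde w=w$, and some tight segment ends at $x$.

Prolong this segment backwards as far as it remains tight and in $V$. If its initial point were in $V$, another tight segment would end there. That segment would have the same direction, which is a contradiction.

Now let $w$ be feasible, and let $U\subset\Omega$ be an open set with the following property:

(T) each $x\in U$ is the end of a tight segment $(x-t\tau,x]\subset U$ with $x-t\tau\in\partial U$.

For $0<s<t$ and $x'$ near $x$, (5) gives

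$$w(x')\le w(x-s\tau)+h(x'-x+s\tau), \tag{10}$$

with equality at $x'=x$. On a compact subset of $U$ a fixed $s$ can be used, so that $w$ is locally semiconcave in $U$. Hence $\xi=\nabla w$ is locally of bounded variation in $U$, and the singular part of the symmetric matrix measure $D\xi$ is negative semi-definite. By Alexandrov's theorem [12], $w$ has a second order expansion almost everywhere. Its matrix $W$ is the approximate differential of $\xi$ and the density of the absolutely continuous part of $D\xi$.

Where $w$ is differentiable, (10) shows that $\xi=\nabla h(\tau)$. Thus $\tau=\nabla\gamma(\xi)$ and $t=\inf\{s>0:x-s\tau\notin U\}$ are measurable functions of $x$. Letting $s\to t$ in (10), and using the fact that $w$ is affine on the segment, we have almost everywhere

$$A=t^{-1}H-W\ge0,\qquad A\tau=0. \tag{11}$$

LEMMA 2. Assume (T), let $0<s<1$, and put $T_s(x)=x-(1-s)t(x)\tau(x)$. Then for every Borel set $S$

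$$|T_s^{-1}(S)|\le s^{-n}|S|. \tag{12}$$

PROOF. For $\delta>0$ let $m(x)$ be the least integral multiple of $\delta$ which is $\ge w(x)-t(x)$. On the set where $w>m$ put

$$l=(1-s)(w-m),\qquad T(x)=x-l\tau.$$

Then $0<l\le(1-s)t$.

The map $T$ is one-to-one. For $T(x)$ is an inner point of the tight segment of $x$, and so determines $\tau$. It therefore determines the initial point of the segment, the limit $w(x)-t(x)$ of $w$ at that point along the segment, and $m$. Finally $w(T(x))-m=s(w(x)-m)$ determines $l$.

On each of the countably many sets where $m$ is constant, $T$ has almost everywhere the approximate differential

$$\mathrm{Id}-l\,\Gamma W-(1-s)\,\tau\otimes\xi.$$

By (8) and (11) this matrix sends $\tau$ to $s\tau$. On the complementary subspace $\xi^\perp$, which is invariant, it equals $(1-l/t)\mathrm{Id}+l\,\Gamma A$. The eigenvalues of $\Gamma A$ are real and non-negative, since both factors are positive semi-definite. Hence the determinant is at least $s^n$.

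The area formula for approximately differentiable maps ([13], 3.1.8 and 3.2.5) now gives $s^n|T^{-1}(S)|\le|S|$. As $\delta\to0$, $T\to T_s$ almost everywhere in $U$. Therefore (12) holds for open $S$ by Fatou's lemma, and for Borel $S$ by outer regularity.

LEMMA 3. Let $v\in u_0+\mathscr X$, let $w$ be feasible, and suppose that (T) holds for $U=\{v>w\}$. Then $v'=\min(v,w)$ satisfies

$$|I(v')-I(v)|\le CM\,E(v),\qquad\|\nabla v'-\nabla v\|_1\le C\{E(v)+E(v)^{1/2}\}. \tag{13}$$

PROOF. Put $\varphi=v-v'$ and $e=e_v$. Then $\varphi\in\mathscr X$ is positive in $U$ and zero elsewhere.

By (12), for almost every $x\in U$ the function $v$ is differentiable at almost every point of the tight segment of $x$. Along this segment $\varphi$ starts from zero and has derivative $\tau\cdot\nabla v-1\le e/\rho_0$. Hence

$$\frac{\varphi(x)}{t(x)}\le\frac1{\rho_0}\int_0^1e(T_s(x))\,ds.$$

Again by (12),

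$$\int_0^1|T_s^{-1}(S)|\,ds\le\int_0^\infty\min(|\Omega|,s^{-n}|S|)\,ds=\frac n{n-1}|\Omega|^{1-1/n}|S|^{1/n}.$$

Taking $S=\{e>r\}$ and integrating with respect to $r$, we obtain

$$\int_U\frac\varphi t\,dx\le CE(v). \tag{14}$$

Since $t$ is bounded, $\int\varphi\,dx\le CE(v)$ also.

It will next be shown that, as measures in $U$,

$$c\,|D\xi|\le Ct^{-1}dx-\operatorname{div}\tau. \tag{15}$$

By (9), any two points $\xi^\pm$ of $\partial K$, with $\tau^\pm=\nabla\gamma(\xi^\pm)$, satisfy

$$(\tau^+-\tau^-)\cdot(\xi^+-\xi^-)\ge c|\xi^+-\xi^-|^2. \tag{16}$$

In particular $z\cdot\Gamma z\ge c|z|^2$ for $z\perp\tau$. We use the chain rule for a smooth function $G$ of a field of bounded variation ([14], Theorem 3.96). It states that the diffuse part of $D(G(\xi))$ is $G'(\xi)\tilde D\xi$, where $\tilde D\xi$ is the diffuse part of $D\xi$. The jump part has surface density $(G(\xi^+)-G(\xi^-))\otimes\nu$, where $\xi^\pm$ are the one-sided limits and $\nu$ is the unit normal to the jump set.

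Consider first the diffuse part. The matrix measure $\mathscr A=t^{-1}H\,dx-\tilde D\xi$ is positive semi-definite, by (11) and semiconcavity. It annihilates $\tau$, by (8) and the chain rule applied to $\gamma(\xi)=1$. Therefore

$$c\,|\mathscr A|\le c\operatorname{tr}\mathscr A\le\operatorname{tr}(\Gamma\mathscr A)=(n-1)t^{-1}dx-\operatorname{tr}(\Gamma\tilde D\xi).$$

The last trace is the diffuse part of $\operatorname{div}\tau$. With the bound for $H$ in (9), this gives the diffuse part of (15).

On the jump set $(\xi^+-\xi^-)\otimes\nu$ is symmetric and negative semi-definite, so that $\xi^+-\xi^-=-\alpha\nu$ with $\alpha>0$. By (16), $-(\tau^+-\tau^-)\cdot\nu\ge c\alpha$. This completes the proof of (15).

Let $\eta(x)$ be the point of $K$ nearest to $\nabla v(x)$. In $U$ we have $\nabla\varphi=(\eta-\xi)+(\nabla v-\eta)$, and so by (9)

$$\tau\cdot\nabla\varphi\le-\tfrac12c|\eta-\xi|^2+e/\rho_0.$$

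Integrate (15) against $(\varphi-\delta)_+$, which has compact support in $U$, and let $\delta\to0$. Using the last inequality and (14), we find

$$\int_U\varphi\,d|D\xi|+\tfrac12\int_U|\eta-\xi|^2dx\le CE(v). \tag{17}$$

Since $|\nabla\varphi|\le|\eta-\xi|+e$ in $U$, the second inequality of (13) follows.

Finally put $b=f_\xi(x,w,\xi)$. By Taylor's theorem, in $U$,

$$|f(x,v,\nabla v)-f(x,w,\xi)-b\cdot\nabla\varphi|\le CM\{\varphi+e+|\eta-\xi|^2\}.$$

The field $b$ is bounded and locally of bounded variation, with $|Db|\le CM(dx+|D\xi|)$. Integration by parts, again with $(\varphi-\delta)_+$, gives

$$\Big|\int_Ub\cdot\nabla\varphi\,dx\Big|\le CM\Big\{\int_U\varphi\,dx+\int_U\varphi\,d|D\xi|\Big\}.$$

The first inequality of (13) now follows from (14) and (17).

THEOREM 1. If $N=1$ and $K$ is strongly convex, then for every $v\in u_0+\mathscr X$ there is a feasible $w$ such that

$$|I(w)-I(v)|\le CM\,E(v),\qquad\|\nabla w-\nabla v\|_1\le C\{E(v)+E(v)^{1/2}\}. \tag{18}$$

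PROOF. Suppose first that $K$ is smooth. Let $u^+$ be the greatest feasible function. By Lemma 1 its tight segments run back to $\partial\Omega$, so that (T) holds for $u^+$ in every open subset of $\Omega$. Hence (13) holds for $v'=\min(v,u^+)$. Moreover $e_{v'}\le e_v$ almost everywhere.

Since $u^+\ge v'$, there is a least feasible function $w\ge v'$. For the body $-K$ and the boundary values $-u_0$, the function $-w$ is the greatest feasible function below $-v'$. Lemmas 1 and 3, with the integrand $f(x,-u,-\xi)$, give (13) for the passage from $v'$ to $w$. Adding the two estimates gives (18).

For general $K$, average $h(Qz)$ over rotations $Q$ with a smooth weight concentrated near the identity, and add a small multiple of $|z|$. The averaging preserves the convexity of $R|z|-h(z)$. For any numbers $0<\delta_j\le1$ we obtain in this way smooth bodies $K_j\supset K$, lying within distance $\delta_j$ of $K$ and strongly convex with radius $R+1$. The case already proved applies to all of them with the same $C$.

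If $E(v)=0$, take $w=v$. Otherwise choose $\delta_j$ so that $\delta_j|\Omega|^{1/n}\le4^{-j}E(v)$. Put $w_0=v$, and obtain $w_j$ from $w_{j-1}$ by applying the theorem to $K_j$. The violation of the constraint $K_{j+1}$ by $w_j$ has norm at most $4^{-j}E(v)$. Hence the $w_j$ converge in $W^{1,1}$ to a feasible $w$, and $I(w_j)\to I(w)$. Summing the estimates gives (18).

## 4. The multiplier rule

The following case of a theorem of Kinderlehrer and Pedregal [15] will be needed. Let $\zeta_0,\dots,\zeta_m$ be bounded measurable vector fields on $\Omega$, and let $\theta_i\ge0$ be constants with $\sum\theta_i=1$ and $\sum\theta_i\zeta_i=0$. Then there is a bounded sequence $\varphi_k$ in $\mathscr X$, tending uniformly to zero, such that

$$\int_\Omega G(x,\nabla\varphi_k)\,dx\to\sum_i\theta_i\int_\Omega G(x,\zeta_i)\,dx \tag{19}$$

for every bounded $G$ which is measurable in its first argument and continuous in its second. For scalar functions the hypothesis of [15] is simply Jensen's inequality. The theorem is applied in a ball containing $\Omega$, with $\zeta_i=0$ outside $\Omega$, and the functions obtained are truncated between $\pm\operatorname{dist}(x,R^n\setminus\Omega)$.

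THEOREM 2. If $N=1$ and $K$ is strongly convex, then every local solution $u$ of (1), (2) has a multiplier $p$. It can be chosen so that

$$\int_S|p|\,dx\le CM\,|S|^{1/n}\quad\text{for all measurable }S\subset\Omega. \tag{20}$$

In particular $p\in L^q(\Omega)$ for all $q<n/(n-1)$.

PROOF. Take $\varphi\in\mathscr X$, measurable fields $\eta_1,\dots,\eta_m$ with values in $K$, and constants $\alpha_i\ge0$ with sum $1$. Put

$$\zeta=\nabla\varphi-\sum\alpha_i(\eta_i-\nabla u),$$

$$\beta=\int_\Omega\Big\{f_u(x,u,\nabla u)\varphi+\sum\alpha_i\big[f(x,u,\eta_i)-f(x,u,\nabla u)\big]\Big\}dx.$$

The pairs $(\zeta,\beta)$ so obtained form a convex set $\mathscr C$. It will be shown that

$$\beta+CM\|\zeta\|_{n,1}\ge0\quad\text{on }\mathscr C. \tag{21}$$

For small $\varepsilon>0$ put $v=u+\varepsilon\varphi$ and $\eta_0=\nabla u+\varepsilon\zeta/(1-\varepsilon)$. Then

$$\nabla v=(1-\varepsilon)\eta_0+\varepsilon\sum_{i\ge1}\alpha_i\eta_i.$$

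Apply (19) with these weights and with $\zeta_i=\eta_i-\nabla v$, and put $v_k=v+\varphi_k$. Then

$$I(v_k)\to(1-\varepsilon)\int_\Omega f(x,v,\eta_0)\,dx+\varepsilon\sum_{i\ge1}\alpha_i\int_\Omega f(x,v,\eta_i)\,dx. \tag{22}$$

Only $\eta_0$ can lie outside $K$. Hence (19) also gives, for each $r>0$,

$$\limsup_k|\{e_{v_k}\ge r\}|\le|\{\operatorname{dist}(\eta_0,K)\ge r\}|.$$

Since the $e_{v_k}$ are uniformly bounded, it follows that

$$\limsup_kE(v_k)\le\frac\varepsilon{1-\varepsilon}\|\zeta\|_{n,1}. \tag{23}$$

Let $w_k$ be the feasible function associated with $v_k$ by Theorem 1. By (18), (23) and Poincaré's inequality, $\limsup_k\|w_k-u\|_1=O(\varepsilon^{1/2})$. The functions $w_k-u$ have Lipschitz constant at most $2\rho_1$ on $R^n$. They are therefore uniformly small when $\varepsilon$ is small and $k$ is large, and then

$$I(u)\le I(w_k)\le I(v_k)+CM\,E(v_k).$$

Let $k\to\infty$, subtract $I(u)$, divide by $\varepsilon$, and let $\varepsilon\to0$. By (22) and (23),

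$$0\le\beta+\int_\Omega f_\xi(x,u,\nabla u)\cdot\zeta\,dx+CM\|\zeta\|_{n,1}.$$

The integral is at most $CM\|\zeta\|_{n,1}$, and (21) is proved.

By the Hahn-Banach theorem, a sublinear functional which is non-negative on a convex set majorises a linear functional with the same property. Hence there is a linear functional $\Lambda$ on the bounded vector fields such that

$$|\Lambda(\zeta)|\le CM\|\zeta\|_{n,1},\qquad\beta+\Lambda(\zeta)\ge0\ \text{ on }\mathscr C.$$

The indicator of a set $S$ has norm $|S|^{1/n}$. Thus $\Lambda$ defines a countably additive, absolutely continuous vector measure, and $\Lambda(\zeta)=\int p\cdot\zeta\,dx$ for some $p\in L^1(\Omega)$.

Taking $\zeta=p/|p|$ on $S\cap\{p\ne0\}$, and zero elsewhere, gives (20). The choice $S=\{|p|>r\}$ then gives $|S|\le(CM/r)^{n/(n-1)}$, whence the stated integrability.

Taking $m=1$, $\eta_1=\nabla u$ and $\pm\varphi$ gives (3). Taking $\varphi=0$ gives

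$$\int_\Omega\{f(x,u,\eta)-f(x,u,\nabla u)-p\cdot(\eta-\nabla u)\}\,dx\ge0$$

for every measurable $\eta$ with values in $K$. Let $\eta$ be a constant from a countable dense subset of $K$ on an arbitrary measurable set, and $\nabla u$ elsewhere. This gives (4).

Note that the exponent cannot be improved. Let $K$ be the unit ball, $\Omega$ a ball with the origin on its boundary, $u_0=|x|$ and $f=-u$. Then $u_0$ is the only feasible function, and a multiplier has the form $p=\lambda x/|x|$ with $\lambda\ge0$ and $\operatorname{div}p=-1$. On almost every chord from the origin, of length $l$ say, this gives $|x|^{n-1}\lambda\ge(l^n-|x|^n)/n$. Hence $p\notin L^{n/(n-1)}$.

Note also that Theorem 2 cannot be obtained from a constraint qualification, since a qualification supplies a multiplier for every differentiable objective. Let $\Omega$ be a cube, $u_0=x_1$, and let the constraint be $|\nabla v|^2\le1$. Again $u_0$ is the only feasible function, and so it minimises $\int b(x_2)\,\partial_2v\,dx$ for any continuous $b$. A Kuhn-Tucker functional $z^*\in(L^\infty)^*$ would satisfy

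$$\int_\Omega b\,\partial_2\varphi\,dx+2z^*(\partial_1\varphi)=0\quad(\varphi\in\mathscr X).$$

Taking for $\varphi$ the product of a test function $\omega(x_2)$ and a fixed test function of the other variables, we get $|\int b\,\omega'|\le\text{const}\cdot\sup|\omega|$. This is false if $b$ is not of bounded variation.

## 5. The dual problem

Let $g=(g_1,\dots,g_m)$, where the $g_i$ are functions of class $C^2$ on $R^n$ with positive definite Hessians. Suppose that $K=\{g\le0\}$ is bounded and contains a point $\xi_0$ at which every $g_i$ is negative. This assumption does not involve $\Omega$ or the boundary values.

Take $\mathscr Z=L^\infty(\Omega)^m$ as the constraint space, and define the Lagrangian

$$\Phi(v,z^*)=I(v)+z^*(g(\nabla v)).$$

The activity is not restricted in sign, and so the dual programme of [1], written for a minimum problem, is

$$\text{maximise }\Phi(v,z^*)\quad\text{subject to}\quad v\in u_0+\mathscr X,\quad z^*\ge0,\quad\delta_v\Phi(v,z^*)=0, \tag{24}$$

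where $\delta_v$ is the Fréchet differential on $\mathscr X$.

THEOREM 3. Let $g$ be as above, and let $f$ be convex in $(u,\xi)$. Then

(i) the programme (1), (2) has a solution $u$;

(ii) for each such $u$ there is $\lambda\in L^1(\Omega)^m$ such that $(u,\lambda)$ solves (24) and $\Phi(u,\lambda)=I(u)$;

(iii) if $I$ is strictly convex, then every solution $(v,z^*)$ of (24) has $v=u$.

PROOF. The feasible set is compact for uniform convergence, and by convexity $I$ is lower semicontinuous on it. This gives (i).

Every outer normal to $K$ at $\xi$ has the form $\nu=\sum\lambda_i\nabla g_i(\xi)$, with $\lambda_i\ge0$ and $\lambda_ig_i(\xi)=0$. There are positive constants $c_1,c_2,c_3$, depending only on $g$ and $\xi_0$, such that for $\eta\in K$

$$\nu\cdot(\xi-\eta)\ge c_1|\xi-\eta|^2\sum\lambda_i,\qquad c_2\sum\lambda_i\le|\nu|\le c_3\sum\lambda_i.$$

The first inequality comes from the Hessians, and the lower bound for $|\nu|$ from $\nu\cdot(\xi-\xi_0)\ge-\sum\lambda_ig_i(\xi_0)$. Thus $K$ is strongly convex.

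Let $p$ be given by Theorem 2. At each point represent $p-f_\xi(x,u,\nabla u)$ in the above form, choosing the $\lambda$ of least Euclidean norm. Then $\lambda$ is measurable, integrable and non-negative, and $\lambda\cdot g(\nabla u)=0$. By (3), $\delta_v\Phi(u,\lambda)=0$. Hence $(u,\lambda)$ satisfies the dual constraints, and $\Phi(u,\lambda)=I(u)$.

If $(v,z^*)$ is any pair satisfying the dual constraints, then $v$ minimises the convex functional $\Phi(\cdot,z^*)$. Therefore

$$\Phi(v,z^*)\le\Phi(u,z^*)\le I(u),$$

which proves (ii). If $(v,z^*)$ is optimal, equality holds throughout, and $u$ also minimises $\Phi(\cdot,z^*)$. Strict convexity then gives (iii).

The last step is the usual argument for strict converse duality. Because a multiplier is known to exist, the hypothesis of continuous inversion made in Theorem 2 of [1] is not required for these programmes.

## 6. The necessity of the hypotheses

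THEOREM 4. Let $n\ge2$ and $N\ge1$, and let $K$ be a convex body in the space of $N\times n$ matrices. In order that every solution of (1), (2) should have a multiplier, for all bounded open $\Omega$ and all $u_0$ and $f$ as in Section 2, it is necessary and sufficient that $N=1$ and that $K$ be strongly convex.

If $N=1$ and $K$ is not strongly convex, the rule already fails for $f=\frac12|\xi|^2$, with $\Omega$ a countable union of disjoint balls.

PROOF. Sufficiency is Theorem 2.

*The case $N=1$.* Suppose that $K$ is not strongly convex, and let $f=\frac12|\xi|^2$. If $u$ has a multiplier $p$, then $\mu=p-\nabla u$ is normal to $K$ at $\nabla u$, and so

$$-\int_\Omega\nabla u\cdot\nabla\varphi\,dx=\int_\Omega\mu\cdot\nabla\varphi\,dx\le\|\mu\|_1\,\|e_{u+\varphi}\|_\infty\quad(\varphi\in\mathscr X). \tag{25}$$

We shall construct, in suitable orthonormal coordinates, functions $u$ on the slab $|x_1|<1$ with $\nabla u\in K$ and with the following properties, in which $P$ can be made arbitrarily small and $\Delta/P$ arbitrarily large.

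(a) Through each point passes a line on which $u$ has the greatest slope allowed by (5).

(b) $\nabla u$ has period $P$ in $x_2$, and its mean over a period is a constant vector $\bar\xi$.

(c) $\partial_2u$ lies in an interval of length $\Delta$, and takes each of its end values on at least a quarter of every period.

If $\partial K$ contains a segment $[\xi,\xi+\Delta e_2]$, take $u=\xi\cdot x+\omega(x_2)$, where $\omega'$ is $0$ and $\Delta$ on alternate intervals of length $P/2$. The lines in (a) are parallel to an outer normal at the midpoint of the segment.

Otherwise $K$ is strictly convex. For a plane $\Pi$ through the origin, let $\xi(\theta)$ be the point of $K\cap\Pi$ with an outer normal in $\Pi$ at angle $\theta$. Suppose that all these maps had a common Lipschitz constant $R$. The radii of curvature of the sections would then be at most $R$, so that every section would satisfy (6). Given $\xi,\nu,\eta$ as in (6), take $\Pi$ through $\xi$ and $\eta$. The projection of $\nu$ on $\Pi$ is normal to the section and has length at least $\rho_0/\rho_1$. Hence $K$ would be strongly convex with radius $R\rho_1/\rho_0$, contrary to hypothesis.

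There are therefore a plane $\Pi$ and two angles for which the difference quotient of $\xi(\theta)$ is as large as we please. The angles are then close together. Choose coordinates $x_1,x_2$ in $\Pi$ so that the two normals are parallel to $(1,0)$ and $(1,\delta)$, with $\delta>0$ small.

Let $k(a)$ be the support function of $K\cap\Pi$ at $(1,a)$. It is convex and of class $C^1$, and the point of contact is $(k(a)-ak'(a),\,k'(a))$. Put $\Delta=k'(\delta)-k'(0)$. The points of contact for $a=0$ and $a=\delta$ differ by at most $(1+\delta)\Delta$, and so $\Delta/\delta$ is large.

Let $a(s)$ have period $P=8\delta$. On four successive intervals of length $2\delta$ let it equal $0$, rise linearly, equal $\delta$, and fall linearly. Since $|a'|\le\frac12$, the lines $x_2=s+a(s)x_1$ cover the strip $|x_1|<1$ simply. Define $u$, independent of $x_3,\dots,x_n$, by

$$u(x_1,\,s+a(s)x_1)=\int_0^sk'(a(\sigma))\,d\sigma+x_1k(a(s)).$$

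Differentiation shows that $\nabla u$ is the point of contact for $a=a(s)$, and (c) follows. Since $\Pi$ meets the interior of $K$, the vector $(1,a)$ is the projection of an outer normal to $K$ at that point. The lines parallel to this normal give (a). Finally $dx_2=(1+a'x_1)\,ds$ for fixed $x_1$, and the term containing $a'$ contributes nothing to the integral of $\nabla u$ over a period. This gives (b).

Take $\Omega$ to be the unit ball and $u_0=u$. By (a), for feasible $v$ the function $v-u$ is monotone on a chord through each point and vanishes at both ends. So $u$ is the only feasible function.

Let $\bar u(x)$ be the mean of $u(x+\sigma e_2)$ over $|\sigma|<P/2$. Then $\nabla\bar u=\bar\xi\in K$ and $|u-\bar u|\le P\Delta$. Fix a test function $\chi$ in the unit ball with $0\le\chi\le1$ and $\chi=1$ for $|x|<\frac12$, and put $\varphi=\chi(\bar u-u)$. With positive constants $c_4,c_5$ independent of $P$ and $\Delta$, the convexity of $K$ gives $\|e_{u+\varphi}\|_\infty\le c_4P\Delta$, while (c) gives

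$$-\int\nabla u\cdot\nabla\varphi\,dx=-\int(\nabla u-\bar\xi)\cdot\nabla\varphi\,dx\ge c_5\Delta^2-c_4P\Delta.$$

Thus (25) requires $\|\mu\|_1\ge c_5\Delta/(c_4P)-1$.

Now take a bounded sequence of balls with disjoint closures and radii $r_j$. Place in the $j$th ball a rescaled copy of this example, with the same gradient values. The lower bound for $\|\mu\|_1$ is multiplied by $r_j^n$. If the examples are chosen so that $r_j^n\Delta_j/P_j\to\infty$, there is no multiplier on the union of the balls.

*The case $N\ge2$.* Choose $\xi\in\partial K$ at which the outer normal $\nu$ is unique up to a positive factor; almost every boundary point is of this kind. The gradient variable of $f$ will now be written $\eta$.

Suppose first that $\nu$ has rank at least two. Let $r,\theta$ be polar coordinates in a plane contained in its row space, and let $S$ be the spiral region

$$\theta>1,\qquad1+\frac1{\theta+\pi}<r<1+\frac1\theta.$$

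On $S$ the angle $\theta$ is single-valued and not integrable. Let $\Omega$ be the product of $S$ and a cube in the remaining variables, if there are any. Take $u_0=\xi x$ and $f=(\nu\nabla\theta)\cdot u$, the field $\nabla\theta$ being cut off near $r=0$.

If $u_0+\varphi$ is feasible, then $\nu\cdot\nabla\varphi$ is non-positive and has integral zero. Hence $\operatorname{div}(\nu^T\varphi)=0$. Integrating against $\min(\theta,j)$ and letting $j\to\infty$, we find $I(u_0+\varphi)=I(u_0)$, so that $u_0$ is a solution. A multiplier would be $p=\lambda\nu$ with $\nu\nabla(\lambda-\theta)=0$. Then $\lambda-\theta$ would be constant on almost every copy of $S$, and $p$ would not be integrable.

Suppose next that $\nu=a\otimes\tau$, where $a$ and $\tau$ are unit vectors, and let $\Omega$ be the unit ball. Let $L$ be the linear space of matrices $\zeta$ such that $\xi\pm\varepsilon\zeta\in K$ for some $\varepsilon>0$. Choose unit vectors $b\perp a$ and $\sigma\perp\tau$.

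If $b\otimes\sigma\notin L$, there is a matrix $B\perp L$ with $b\cdot B\sigma\ne0$. Take

$$u_0=\xi x,\qquad f=(\sigma\cdot x)\,B\cdot(\eta-\xi).$$

For feasible $v$, the matrix $\xi$ is a proper convex combination of the means of $\nabla v$ over any two complementary sets of positive measure. Hence $\nabla v-\xi\in L$ almost everywhere, so that $I(v)=0$ and $u_0$ is a solution. A multiplier would be $p=(\sigma\cdot x)B+\lambda\,a\otimes\tau$ with $\operatorname{div}p=0$. The component of this equation along $b$ is $b\cdot B\sigma=0$, a contradiction.

If $b\otimes\sigma\in L$, take for small $\varepsilon>0$

$$u_0=\xi x+\varepsilon|\sigma\cdot x|\,b,\qquad f=\big(a\cdot(\eta-\xi)\sigma\big)\big(b\cdot(\eta-\xi)\sigma\big).$$

For feasible $v$ the function $a\cdot(v-u_0)$ is non-increasing in the direction $\tau$, and therefore zero. Thus $I(v)=0$ and $u_0$ is a solution. The two values of $\nabla u_0$ are inner points of a segment in $K$ through $\xi$, and so the outer normals there are multiples of $\nu$. A multiplier would therefore be

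$$p=\varepsilon\operatorname{sgn}(\sigma\cdot x)\,a\otimes\sigma+\lambda\,a\otimes\tau.$$

By (3), $\partial_\tau\lambda$ would be a non-zero multiple of surface measure on the hyperplane $\sigma\cdot x=0$. This is impossible for integrable $\lambda$, as is seen by testing with $\chi(x)(1-j|\sigma\cdot x|)_+$ and letting $j\to\infty$. This completes the proof.
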